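# A finite decomposition method for convex quadratic programs with dual block-angular structure

Claude

*Autonomous unpublished manuscript*

We give a decomposition method that solves every solvable convex quadratic program with dual block-angular structure in finitely many iterations, provided that subproblems and arithmetic are exact. This extends Kiwiel's finite termination theorem for linear programs. Descent and a priori bounded storage are retained, and no nondegeneracy, uniqueness or strict convexity is assumed. The blocks report only solutions and objective values of their subproblems. With $n$ blocks and $N$ linking variables, a variant stops after $O(nN+N^2\log(2n\kappa))$ iterations, where $\kappa\ge1$ is a condition number that need not be known.

## 1. Introduction

We consider the problem

$$\begin{aligned}&\text{minimize }\sum_{i=1}^n q_i(z^i,x)\quad\text{over all}\quad z^i\in R^{n_i},\ x\in R^N\\&\text{satisfying } A_iz^i+B_ix\le b^i\quad\text{for}\quad i=1,\dots,n,\end{aligned}\tag{1.1}$$

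where $b^i\in R^{m_i}$ and each $q_i$ is a convex quadratic, possibly linear, function of $(z^i,x)$. Elimination of the internal variables $z^i$ leaves the problem of minimizing $f=\sum_i f_i$, where

$$f_i(x)=\inf\{q_i(z,x):A_iz+B_ix\le b^i\}.\tag{1.2}$$

The value $f_i(x)=+\infty$ is allowed, so induced constraints may be present.

For linear $q_i$, Kiwiel [8, Theorem 3.1] proved finite termination of a descent method with a priori bounded storage. His theorem assumes that (1.1) has a solution, that the $f_i$ are finite-valued, that the subgradient mappings take finitely many values, and that the line search parameter is $m=1$. The proof rests on the finiteness of the set of cuts. This is lost when the $q_i$ are quadratic, and then the method of [8] may run forever (Remark 3.5).

We obtain descent, bounded storage and finite termination for (1.1) assuming only that it has a solution and that computations are exact. The method differs from that of [8], but its subproblems

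$$\text{minimize } q_i(z,y)-\langle g,y\rangle+\frac1{2\mu}|y-\xi|^2\quad\text{subject to}\quad A_iz+B_iy\le b^i\tag{1.3}$$

are, for $\mu=1$, those of [8] with a single cut. Only the $y$-part of a solution and the value $f_i(y)$ are passed on. Active sets, bases and derivatives of solutions are not used.

The main idea is to replace cuts by equations. A solution $x^*$ comes with subgradients $g_i^*\in\partial f_i(x^*)$ that sum to zero. If $p\in\partial f_i(y)$ and $(y,p)$ is close to $(x^*,g_i^*)$, then the trapezoidal rule is exact:

$$f_i(x^*)=f_i(y)+\tfrac12\langle p+g_i^*,x^*-y\rangle.\tag{1.4}$$

Subtracting two such identities removes both $f_i(x^*)$ and $\langle g_i^*,x^*\rangle$, and leaves a *linear* equation for $(x^*,g_i^*)$. We show that two consecutive proximal steps produce equations that any incorrect guess violates. Near a solution, therefore, at most $nN$ guesses can fail. This gives finite termination (Theorem 3.1). A variant also has an iteration bound logarithmic in a condition number (Theorem 4.1), and hence polynomial in the input length for rational data.

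In the polyhedral case, finite termination with bounded storage and induced constraints is due to Ruszczyński [15]. Dadush, Végh and Zambelli [3] solve real linear programs exactly from a separation oracle, with a bound logarithmic in a condition number. For rational data of known size one can also round approximate solutions [5]. We do not claim better bounds than these works for linear programs.

In the quadratic case, Louveaux's method [11] is finite, but it treats the cells of the objective explicitly and adds a cut for each rejected cell. Under suitable conditions, linear rates are known for finite generation [13], progressive hedging [14] and bundle methods with limited memory [10]. For Douglas–Rachford splitting there are finite results under local assumptions that include nondegeneracy [9] and, with extrapolation, for affine subspaces [2]. We know of no earlier method that terminates on all solvable problems (1.1) with real data and sees the blocks only through (1.2) and (1.3).

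Three ingredients are borrowed. Our globally convergent iteration is Spingarn's method of partial inverses [17], which here coincides with progressive hedging. Jacobson and Oksman [7] used Euler's identity to obtain linear equations for the minimizer of a homogeneous function, and (1.4) is a nonsmooth primal-dual relative of that identity. Projection onto a growing system of equations, backed by a convergent method, appears in Charisopoulos and Davis [1]. They prove superlinear convergence for sharp problems with known optimal value, and their treatment of fixed-point equations requires generalized Jacobians.

Section 2 describes the algorithm, Section 3 proves termination, Section 4 bounds the number of iterations of the variant, and Section 5 concludes.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. For *pairs* $u=(\xi,g)=(\xi,g_1,\dots,g_n)\in R^{(n+1)N}$ we use

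$$[u,u']=n\langle\xi,\xi'\rangle+\sum_i\langle g_i,g_i'\rangle,\qquad\|u\|=[u,u]^{1/2}.$$

The subspace $U=\{u:\sum_ig_i=0\}$ has dimension $nN$, and $\|u\|^2=\sum_i|\xi+g_i|^2$ on $U$. A bar denotes the average over $i$.

## 2. The method

Let $P_i^\mu(\xi,g)$ denote the $y$-part of a solution of (1.3). It exists and is unique if (1.1) is solvable (Lemma 3.2). For $u=(\xi,g)\in U$ put

$$y_i=P_i^1(\xi,g_i),\qquad p_i=g_i+\xi-y_i,\tag{2.1}$$

$$y_i'=P_i^1(y_i,g_i),\qquad p_i'=g_i+y_i-y_i'.\tag{2.2}$$

These points define the residual and the averaged pair

$$r(u)=\Big(\sum_i|y_i-\xi|^2\Big)^{1/2},\qquad T(u)=(\bar y,\,p_1-\bar p,\dots,p_n-\bar p)\in U.$$

They also define the functions

$$h_i^u(x,\gamma)=f_i(y_i')+\tfrac12\langle p_i'+\gamma,x-y_i'\rangle-f_i(y_i)-\tfrac12\langle p_i+\gamma,x-y_i\rangle.\tag{2.3}$$

Each $h_i^u$ is affine in $(x,\gamma)\in R^{2N}$, because the terms $\langle\gamma,x\rangle$ cancel.

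The method generates trial pairs $u^k=(\xi^k,g^k)$, base pairs $w^k$ and iterates $x^k$. It keeps a list $E_i$ of linear equations for each block.

**ALGORITHM 2.1.**

STEP 0 (INITIALIZATION). Choose $x^1\in R^N$ and a tolerance $\varepsilon_s\ge0$. Put $u^1=w^1=(x^1,0)$, $M^1=U$ and $k=1$. Let all lists $E_i$ be empty.

STEP 1 (BLOCK SUBPROBLEMS). Compute (2.1) and (2.2) for $u=u^k$ and all $i$.

STEP 2 (DESCENT TEST). If $f(\xi^k)<f(x^k)$, put $x^{k+1}=\xi^k$. Otherwise put $x^{k+1}=x^k$.

STEP 3 (STOPPING CRITERION). Stop if $r(u^k)\le\varepsilon_s$.

STEP 4 (BASE PAIR UPDATING). Put $w^{k+1}=T(w^k)$.

STEP 5 (TRIAL PAIR UPDATING). For each $i$, append the equation $h_i^{u^k}=0$ to $E_i$, unless it follows from the equations already there. Let

$$M^{k+1}=\{(\xi,g)\in U:(\xi,g_i)\text{ satisfies }E_i\text{ for all }i\}.$$

If $M^{k+1}\ne\emptyset$, let $u^{k+1}$ be the projection of $u^k$ onto $M^{k+1}$ in the norm $\|\cdot\|$. Otherwise *restart*: empty all lists and put $M^{k+1}=U$, $u^{k+1}=w^{k+1}$. Replace $k$ by $k+1$ and return to Step 1.

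We comment on the cost and the properties of these rules.

An iteration needs three subproblems (1.3) per block and one evaluation of $f$. The blocks can be processed in parallel. Step 5 is linear algebra only.

After Step 5 each list is a consistent system of independent equations in $2N$ unknowns, so it has at most $2N$ members. Thus $O(nN^2)$ numbers are carried between iterations, the same order as in [8].

The method has the descent property of [8]: $f(x^{k+1})<f(x^k)$ whenever $x^{k+1}\ne x^k$. In contrast to [8], $x^k$ only records the best point found and does not serve as the proximal center. With induced constraints, $f(x^k)$ is infinite until a feasible point is met.

Far from a solution, the equations may exclude all solutions. The method never tests their validity, since inconsistency eventually removes the wrong ones. We call a *cycle* a run of iterations that begins at $k=1$ or just after a restart, and ends with the next restart or with termination.

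## 3. Convergence

From now on we assume that (1.1) has a solution, that all computations are exact, and that $\varepsilon_s=0$.

Let $C_i=(A_i\ B_i)$. For $J\subset\{1,\dots,m_i\}$, let $\Gamma_{iJ}$ be the set of all $(y,p)\in R^{2N}$ for which there are $\zeta=(z,y)$ and $\lambda\ge0$ such that

$$\nabla q_i(\zeta)+C_i^T\lambda=(0,p),\quad C_i\zeta\le b^i,\quad(C_i\zeta)_j=b^i_j\ \ (j\in J),\quad\lambda_j=0\ \ (j\notin J).\tag{3.1}$$

Each *piece* $\Gamma_{iJ}$ is a projection of a polyhedron, and is therefore a closed polyhedron. Put

$$\Gamma_i=\bigcup_J\Gamma_{iJ},\qquad S=\{(\xi,g)\in U:(\xi,g_i)\in\Gamma_i\text{ for all }i\}.$$

For $u^*=(\xi^*,g^*)\in S$, let $\delta(u^*)$ be the largest $\delta\le1$ such that, for every $i$, each piece $\Gamma_{iJ}$ at distance less than $\delta$ from $(\xi^*,g_i^*)$ contains this point. The pieces are closed and finite in number, so $\delta(u^*)>0$. These objects are used only in the analysis.

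**THEOREM 3.1.** *Under the above assumptions, Algorithm 2.1 is well defined and stops at some iteration $k$. Then $x^{k+1}$ minimizes $f$, and $\xi^k$ together with the vectors $z^i$ found in computing (2.1) solves (1.1).*

*More precisely, the sequence given by $w^{l+1}=T(w^l)$ converges to some $u^*\in S$. If $\|w^l-u^*\|<\delta(u^*)/2$ for all $l\ge K$, then $k\le K+2nN$.*

The proof uses three lemmas. The first two collect mostly standard facts.

**LEMMA 3.2.**

*(a) If (3.1) holds, then $f_i(y)=q_i(\zeta)$ and $p\in\partial f_i(y)$.*

*(b) The set $S$ is nonempty. For every $\mu>0$, subproblem (1.3) has a solution. The $y$-part of any solution is the unique $y$ with $(y,g+(\xi-y)/\mu)\in\Gamma_i$.*

*(c) If $(y,p)$ and $(y',p')$ lie in the same piece $\Gamma_{iJ}$, then*
$$f_i(y')=f_i(y)+\tfrac12\langle p+p',y'-y\rangle.$$

*Proof.* (a) Relations (3.1) are the Kuhn–Tucker conditions for minimizing $q_i(z',y')-\langle p,y'\rangle$ over the feasible set of block $i$. Hence $q_i(z',y')\ge q_i(\zeta)+\langle p,y'-y\rangle$ on this set, which gives both assertions.

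It follows that, for all $(y,p),(y',p')\in\Gamma_i$,

$$\langle p-p',y-y'\rangle\ge0,\qquad|y-y'|^2+|p-p'|^2\le|(y+p)-(y'+p')|^2.\tag{3.2}$$

(b) Take a solution of (1.1) with multipliers $\lambda^i$, and put $g_i=\nabla_xq_i+B_i^T\lambda^i$. The Kuhn–Tucker conditions say that $(x,g)\in S$.

By (a), $f_i$ then has an affine minorant. So (1.3) is a feasible quadratic program that is bounded below, and such a program attains its minimum [4]. Its Kuhn–Tucker conditions give the stated inclusion. The first inequality in (3.2) shows that at most one $y$ satisfies it.

(c) Let $(\zeta,\lambda)$ and $(\zeta',\lambda')$ be as in (3.1). Since $q_i$ is quadratic,

$$\begin{aligned}q_i(\zeta')-q_i(\zeta)&=\tfrac12\langle\nabla q_i(\zeta)+\nabla q_i(\zeta'),\zeta'-\zeta\rangle\\&=\tfrac12\langle p+p',y'-y\rangle-\tfrac12\langle\lambda+\lambda',C_i(\zeta'-\zeta)\rangle.\end{aligned}$$

The last term vanishes, because $\lambda+\lambda'$ is zero outside $J$ and $C_i(\zeta'-\zeta)$ is zero on $J$. Now apply (a). ∎

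By (b), the points $(y_i,p_i)$ and $(y_i',p_i')$ in (2.1) and (2.2) belong to $\Gamma_i$, and $r(u)=0$ if and only if $u\in S$. By (3.2), $r$ is continuous.

**LEMMA 3.3.** *The set $S$ is closed and convex, and*

$$\|T(u)-u^*\|^2+r(u)^2\le\|u-u^*\|^2\quad\text{for all}\quad u\in U,\ u^*\in S.\tag{3.3}$$

*Proof.* Let $d_i=y_i-\xi$. Then $\bar p=-\bar d$ and

$$u-T(u)=(-\bar d,\,d_1-\bar d,\dots,d_n-\bar d),$$

so $\|u-T(u)\|=r(u)$. Using $d_i-\bar d=y_i-\bar y$, $\sum_ig_i^*=0$ and (3.2), we get

$$\begin{aligned}{}[u-T(u),T(u)-u^*]&=n\langle\bar p,\bar y-\xi^*\rangle+\sum_i\langle y_i-\bar y,p_i-g_i^*\rangle\\&=\sum_i\langle y_i-\xi^*,p_i-g_i^*\rangle\ge0.\end{aligned}$$

This gives (3.3). Conversely, suppose that $u^*\in U$ satisfies $[u-T(u),T(u)-u^*]\ge0$ for all $u\in U$. Taking $u=u^*$ gives $r(u^*)=0$. Thus $S$ is the solution set of a family of linear inequalities in $U$. ∎

The next lemma is the key to the method.

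**LEMMA 3.4.** *Let $u=(\xi,g)\in U$.*

*(a) For all $i$, $h_i^u(\xi,g_i)\le-\frac38|y_i-\xi|^2$.*

*(b) If $u^*\in S$ and $\|u-u^*\|<\delta(u^*)/2$, then $h_i^u(\xi^*,g_i^*)=0$ for all $i$.*

*Proof.* (a) Put $d=y_i-\xi$ and $e=y_i'-y_i$, so that $p_i=g_i-d$ and $p_i'=g_i-e$. Substitution in (2.3) gives

$$h_i^u(\xi,g_i)=f_i(y_i')-f_i(y_i)-\langle g_i,e\rangle+\tfrac12\langle e,d\rangle+\tfrac12|e|^2-\tfrac12|d|^2.$$

Since $p_i'\in\partial f_i(y_i')$, we have $f_i(y_i')-f_i(y_i)\le\langle g_i,e\rangle-|e|^2$. Hence

$$h_i^u(\xi,g_i)\le-\tfrac12|e|^2+\tfrac12\langle e,d\rangle-\tfrac12|d|^2=-\tfrac12\big|e-\tfrac12d\big|^2-\tfrac38|d|^2.$$

(b) We have $y_i+p_i=\xi+g_i$ and $y_i'+p_i'=\xi+g_i+d$. Moreover,

$$|\xi+g_i-\xi^*-g_i^*|\le\|u-u^*\|,\qquad|d|\le r(u)\le\|u-u^*\|,$$

the last inequality by (3.3). By (3.2), both $(y_i,p_i)$ and $(y_i',p_i')$ are within distance $2\|u-u^*\|<\delta(u^*)$ of $(\xi^*,g_i^*)$. So each of them shares a piece with $(\xi^*,g_i^*)$; the two pieces may differ. Lemma 3.2(c) shows that (1.4), with $x^*=\xi^*$, holds for both points. Subtracting the two identities proves the assertion. ∎

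*Proof of Theorem 3.1.* The algorithm is well defined by Lemma 3.2(b). If it stops at iteration $k$, then $u^k\in S$. Summing the subgradient inequalities for $g_i^k\in\partial f_i(\xi^k)$ shows that $\xi^k$ minimizes $f$. So does $x^{k+1}$, by Step 2. The vectors $z^i$ are feasible with $\xi^k$ and satisfy $q_i(z^i,\xi^k)=f_i(\xi^k)$, so they complete a solution of (1.1). It remains to prove termination.

(i) *Every cycle has at most $nN+1$ iterations.* We always have $u^k\in M^k$. If the method does not stop at iteration $k$, then $y_i\ne\xi^k$ for some $i$, and $u^k$ violates the new equation of that block by Lemma 3.4(a). Hence either a restart occurs, or $M^{k+1}$ is an affine subset of $M^k$ of smaller dimension. At the start of a cycle the dimension is $nN$.

(ii) *A cycle whose first trial pair is at distance less than $\delta(u^*)/2$ from some $u^*\in S$ ends with termination.* Suppose that $u^*\in M^k$ and $\|u^k-u^*\|<\delta(u^*)/2$, as is true at the start of the cycle. If the method does not stop, Lemma 3.4(b) shows that $u^*$ satisfies all new equations. So there is no restart, $u^*\in M^{k+1}$, and projection gives $\|u^{k+1}-u^*\|\le\|u^k-u^*\|$. By induction no restart ever occurs, and (i) forces termination.

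(iii) *If $u^*\in S$ and $\|w^l-u^*\|<\delta(u^*)/2$ for all $l\ge K$, then the method stops by iteration $K+2nN$.* By (i), unless the method has already stopped, a cycle begins at some iteration $l$ with $K\le l\le K+nN$. Its first trial pair is $w^l$. By (i) and (ii), the method stops by iteration $l+nN$.

(iv) *The base pairs converge to a point of $S$.* They do not depend on the trial pairs. By (3.3) they are bounded and $r(w^l)\to0$, so they have a cluster point $u^*\in S$. Again by (3.3), $\|w^l-u^*\|$ is nonincreasing, and hence tends to zero.

Parts (iii) and (iv) complete the proof. ∎

**REMARK 3.5.** The theorem does not hold for the method of [8]. Let $N=1$, $n=3$ and $f_i(x)=|x|+x^2$, which arises from $q_i=z+x^2$ with the constraints $\pm x\le z$. Let the subgradient returned at $0$ be $1$.

With zero tolerance, that method stops only if its iterate minimizes a model $\varphi\le f$ and $\varphi=f$ there. The model consists of one $f_i$ plus a maximum of linearizations of the other two blocks. So the iterate must be $0$. Linearizations taken at $y\ne0$ are negative at $0$. Thus $\varphi(0)=0$ implies $\varphi(x)=|x|+x^2+2x$ near $0$, and this function is not minimized at $0$. The method never stops, whatever the starting point and line search parameter.

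**REMARK 3.6.** No deterministic method that sees only values of $f$ and arbitrary subgradients can have the property in Theorem 3.1. Suppose that such a method stops with the answer $0$ on $f(x)=|x|+x^2$, with subgradient $1$ returned at $0$. Let $\tilde f$ be the maximum of the linearizations at the queried points and at $-1,0,1$. Then $\tilde f$ is polyhedral, has a minimizer, and is consistent with all the replies. But $\tilde f(x)=x$ near $0$, so the same answer is wrong for $\tilde f$. Some additional access to the blocks, such as (1.3), is therefore necessary.

## 4. Efficiency

Parts (i)–(iii) of the last proof hold for any sequence of base pairs in $U$ with $w^1=u^1$. We now generate these pairs by the ellipsoid method in $R^N$.

For $\mu>0$ and $x\in R^N$ let

$$\pi_i(x)=\frac{x-P_i^\mu(x,0)}\mu,\qquad G_\mu(x)=\sum_i\pi_i(x)+n\mu(x-x^1).$$

The new rule works in stages. The first stage has $\mu=1/(2n)$, and $\mu$ is squared on passing to the next stage. Each stage starts with the ball of center $x^1$ and radius $1/\mu$ as its ellipsoid.

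STEP 4′ (BASE PAIR UPDATING). Let $x$ be the center of the current ellipsoid. If $|G_\mu(x)|\le\sqrt n\,\mu^2$, put

$$w^{k+1}=(x,\,\pi_1(x)-\bar\pi(x),\dots,\pi_n(x)-\bar\pi(x))\tag{4.1}$$

and end the stage. Otherwise put $w^{k+1}=w^k$, and replace the ellipsoid by the smallest one containing its intersection with $\{x':\langle G_\mu(x),x'-x\rangle\le0\}$. End the stage if it has now made more than $10N(N+1)\ln(1/\mu)$ such cuts.

Like Step 4, this needs one subproblem per block. It adds one $N\times N$ matrix to the storage.

Let $u^*$ be the projection of $u^1$ onto $S$, and put $D=\max\{1,\|u^1-u^*\|\}$ and $\delta=\delta(u^*)$. Let $H$ be the smallest number, not less than $1$, such that

$$\operatorname{dist}(u,S)\le Hr(u)\quad\text{for all}\quad u\in U\text{ with }\|u-u^*\|\le2D.\tag{4.2}$$

Our condition number is $\kappa=HD^2/\delta^2\ge1$. The method does not use it.

**THEOREM 4.1.** *Under the assumptions of Section 3, $\kappa$ is finite. Algorithm 2.1 with Step 4′ in place of Step 4 stops with a solution of (1.1) after at most*

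$$44N(N+1)\ln(50n\kappa)+2nN+1$$

*iterations. If the data of (1.1) and $x^1$ are rational, with total binary length $L$, then $\ln\kappa$ is bounded by a polynomial in $L$.*

*Proof.* (i) *The number $H$ is finite.* This is the usual polyhedral error bound (cf. [12]); we give the argument for use in (v). Describe each nonempty piece by finitely many linear inequalities whose normals have length at most $1$. Given $u\in U$, choose pieces $\Gamma_{iJ_i}$ that contain the points $(y_i,p_i)$ of (2.1). Consider the system

$$(\xi,g_i)\in\Gamma_{iJ_i}\quad\text{for}\quad i=1,\dots,n\tag{4.3}$$

on $U$. Its solutions lie in $S$. Since $|(y_i,p_i)-(\xi,g_i)|=\sqrt2\,|y_i-\xi|$, the pair $u$ violates each of its inequalities by at most $\sqrt2\,r(u)$.

If (4.3) is consistent, Hoffman's theorem [6] bounds the distance from $u$ to its solution set by a constant times the largest violation. If it is inconsistent, the minimum over $U$ of the largest violation is the value $\varepsilon>0$ of a linear program. In that case

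$$\operatorname{dist}(u,S)\le2D\le2\sqrt2\,D\,r(u)/\varepsilon$$

for $u$ as in (4.2). There are finitely many systems (4.3), so $H<\infty$.

(ii) *If $\mu\le1/(50\kappa)$ and $|G_\mu(x)|\le\sqrt n\,\mu^2$, then $|x-x^1|\le3D$, and the pair $u$ given by (4.1) satisfies $\|u-u^*\|<\delta/2$.* Write $\pi_i=\pi_i(x)$ and $v=(x,\pi_1,\dots,\pi_n)$. Then $u$ is the orthogonal projection of $v$ onto $U$. We have $(x-\mu\pi_i,\pi_i)\in\Gamma_i$, so (3.2) gives

$$0\le\sum_i\langle\pi_i-g_i^*,x-\mu\pi_i-\xi^*\rangle=\langle G_\mu(x),x-\xi^*\rangle-\mu[v-u^1,v-u^*].$$

Since $\sqrt n\,|x-\xi^*|\le\|v-u^*\|$, it follows that

$$\|v-u^*\|^2\le[u^1-u^*,v-u^*]+\mu\|v-u^*\|.\tag{4.4}$$

Thus $\|u-u^*\|\le\|v-u^*\|\le D+\mu\le2D$ and $\|v-u^1\|\le3D$. In particular $|x-x^1|\le3D$.

Next let $(y_i,p_i)$ be given by (2.1) for $u$, so that $y_i+p_i=x+\pi_i-\bar\pi$. Comparing this point with $(x-\mu\pi_i,\pi_i)$ by (3.2) gives $|y_i-x|\le2\mu|\pi_i|+|\bar\pi|$. Also $\bar\pi=G_\mu(x)/n-\mu(x-x^1)$, so $\sqrt n\,|\bar\pi|\le\mu^2+3\mu D$. Therefore

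$$r(u)\le6\mu D+\mu^2+3\mu D\le10\mu D.$$

By (4.2), the projection $\tilde u$ of $u$ onto $S$ satisfies $\|u-\tilde u\|\le10\mu HD$. We have $[u^1-u^*,v-u]=0$, and convexity of $S$ gives $[u^1-u^*,\tilde u-u^*]\le0$. So (4.4) yields

$$\|u-u^*\|^2\le\|v-u^*\|^2\le10\mu HD^2+2\mu D\le12\mu HD^2<\delta^2/4.$$

(iii) *Every stage with $\mu\le1/(50\kappa)$ ends with an update (4.1).* Let $\Delta$ denote the difference of values at two points of $R^N$. By (3.2), $\langle\Delta\pi_i,\Delta x\rangle\ge\mu|\Delta\pi_i|^2$. Since $\mu\le1$, this gives

$$\langle\Delta G_\mu,\Delta x\rangle\ge\frac\mu n\Big(\Big|\sum_i\Delta\pi_i\Big|^2+|n\mu\Delta x|^2\Big)\ge\frac\mu{2n}|\Delta G_\mu|^2.\tag{4.5}$$

Also $\langle\Delta G_\mu,\Delta x\rangle\ge n\mu|\Delta x|^2$. These two estimates show that $x\mapsto x-\frac\mu{2n}G_\mu(x)$ is a contraction. So $G_\mu$ has a zero $x_\mu$, and $|x_\mu-x^1|\le3D\le1/(2\mu)$ by (ii).

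The ball $B$ with center $x_\mu$ and radius $\sigma=\mu^3/(2\sqrt n)$ therefore lies in the initial ball of the stage. If $|G_\mu(x)|>\sqrt n\,\mu^2$ and $x'\in B$, then (4.5) gives

$$\langle G_\mu(x),x-x'\rangle\ge|G_\mu(x)|\Big(\frac\mu{2n}|G_\mu(x)|-\sigma\Big)>0.$$

Hence every ellipsoid of the stage contains $B$. Since $\mu\le1/(2n)$, the volume of $B$ is at least $\mu^{5N}$ times that of the initial ball. Each cut multiplies the volume by at most $\exp(-1/(2N+2))$ [16, Chapter 13]. So the stage cannot make more than $10N(N+1)\ln(1/\mu)$ cuts, and it must end with (4.1).

(iv) *The iteration count.* A stage takes at most

$$10N(N+1)\ln(1/\mu)+1\le11N(N+1)\ln(1/\mu)$$

iterations, and $\ln(1/\mu)$ doubles from one stage to the next. The first stage with $\mu\le1/(50\kappa)$ has $1/\mu\le(50n\kappa)^2$. It therefore ends by iteration $44N(N+1)\ln(50n\kappa)$. By (ii) and (iii), all later base pairs are at distance less than $\delta/2$ from $u^*$. Part (iii) of the proof of Theorem 3.1 gives the stated bound.

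(v) *Rational data.* Call a rational object *small* if its binary length is polynomially bounded in $L$. We use three facts from [16, Chapter 10], in dimensions polynomial in $L$:

- A polyhedron is described by small inequalities if and only if it is generated by small points and directions.
- A finite optimal value of a linear program with small objective and small inequalities is small.
- In the maximum norm, the Hoffman constant of a system is at most the number of variables times the largest absolute entry of the inverse of a nonsingular submatrix.

By the first fact, the projections $\Gamma_{iJ}$ of the systems (3.1) are described by small inequalities. By Cramer's rule and the other two facts, the Hoffman constants and the numbers $1/\varepsilon$ in (i) are at most $2^{\mathrm{poly}(L)}$.

The pair $u^*$ is the projection of $u^1$ onto the solution set of some system (4.3), and hence onto the affine hull of one of its faces. It is therefore small. If $(\xi^*,g_i^*)$ lies outside a nonempty piece, it violates a small inequality of that piece, and so its distance from the piece is at least $2^{-\mathrm{poly}(L)}$. Thus $D$, $H$ and $1/\delta$ are all at most $2^{\mathrm{poly}(L)}$. ∎

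## 5. Conclusions

Descent, a priori bounded storage and finite termination, obtained in [8] for linear programs, can be achieved together for all solvable convex quadratic programs with dual block-angular structure. The equations (2.3) make this possible without any knowledge of the pieces of the partial objectives.

The results concern exact computation. Theorem 4.1 counts iterations rather than bit operations, and we do not claim that its bound is optimal. Inexact subproblem solutions and the detection of unsolvable problems are not treated here.

## References

[1] Charisopoulos V., Davis D. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

[2] Collard J., Lindstrom S. B. Finite recovery by extrapolation for the Douglas–Rachford method on affine subspaces. arXiv:2611.02694, 2026.

[3] Dadush D., Végh L. A., Zambelli G. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820, 2026. Preliminary version in SODA 2022.

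[4] Frank M., Wolfe P. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, **3** (1956), 95–110.

[5] Grötschel M., Lovász L., Schrijver A. Geometric Algorithms and Combinatorial Optimization. Berlin, Springer, 1988.

[6] Hoffman A. J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, **49** (1952), 263–265.

[7] Jacobson D. H., Oksman W. An algorithm that minimizes homogeneous functions of N variables in N+2 iterations and rapidly minimizes general functions. *Journal of Mathematical Analysis and Applications*, **38** (1972), 535–552.

[8] Kiwiel K. C. A decomposition method for linear programs with dual block angular structure. *Control and Cybernetics*, **15** (1986), No. 3–4.

[9] Liang J., Fadili J., Peyré G. Local convergence properties of Douglas–Rachford and ADMM. arXiv:1606.02116, 2016.

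[10] Lin Z., Zhang Z. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

[11] Louveaux F. V. Piecewise convex programs. *Mathematical Programming*, **15** (1978), 53–62.

[12] Robinson S. M. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*, **14** (1981), 206–214.

[13] Rockafellar R. T., Wets R. J.-B. A Lagrangian finite generation technique for solving linear-quadratic problems in stochastic programming. *Mathematical Programming Study*, **28** (1986), 63–93.

[14] Rockafellar R. T., Wets R. J.-B. Scenarios and policy aggregation in optimization under uncertainty. *Mathematics of Operations Research*, **16** (1991), 119–147.

[15] Ruszczyński A. A regularized decomposition method for minimizing a sum of polyhedral functions. *Mathematical Programming*, **35** (1986), 309–333.

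[16] Schrijver A. Theory of Linear and Integer Programming. Chichester, Wiley, 1986.

[17] Spingarn J. E. Applications of the method of partial inverses to convex programming: decomposition. *Mathematical Programming*, **32** (1985), 199–223.
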